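# A Short Proof of the Convergence Rate of the SCAD-Penalized Empirical Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ando and Sueishi (2019) showed that the SCAD-penalized empirical likelihood estimator of $p_n$ parameters is $\sqrt{n/p_n}$-consistent, even if the number of moment restrictions grows faster than $p_n$. This paper gives a short, self-contained proof. An exact identity for the gradient of the profile criterion replaces the expansion of the Lagrange multiplier. A quadratic bound on the penalty replaces both the preliminary rate and the peeling argument. The same identity also yields the oracle property.

**Keywords:** diverging number of parameters; penalized empirical likelihood; rate of convergence

**JEL Classification:** C14; C52

## 1. Introduction

Economic models with endogenous regressors are usually specified through moment restrictions, and they often contain many candidate variables of which few matter. Such models can be selected and estimated in one step by adding the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) to the empirical likelihood (EL) criterion of Qin and Lawless (1994).

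Leng and Tang (2012) studied this penalized EL (PEL) estimator when the number of parameters $p_n$ is proportional to the number of restrictions $r_n$. Chang et al. (2015) dropped proportionality and obtained the rate $\sqrt{n/r_n}$. Ando and Sueishi (2019), henceforth AS, reached $\sqrt{n/p_n}$ under conditions compatible with the oracle property. Theirs is the only proof of this result that we know. It approximates blocks of the Hessian, differentiates the sample and population multipliers implicitly, and compares the resulting inverse matrices. It then derives a preliminary rate and sharpens it by peeling over dyadic shells, following Huang and Xie (2007).

This paper proves the theorem without those steps. First, we write the error in the linear approximation of the EL gradient exactly as a weighted average of a single mean-zero matrix, applied to the multiplier. The Cauchy–Schwarz inequality bounds this error. Second, we note that moving away from the true parameter lowers the penalty by at most a vanishing multiple of the squared distance moved. The curvature of the criterion absorbs this amount, and the rate follows at once.

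The ingredients have precedents. The weighted form of the EL first-order conditions appears in Owen (1990) and Newey and Smith (2004), and Chang et al. (2015) use the envelope formula for the gradient. Our arguments for consistency and for the size of the multiplier are the standard ones that AS also use (see Donald et al. 2003; Newey and Smith 2004). In regression models, Kim et al. (2008) and Fan and Lv (2011) studied global optima of SCAD criteria under a minimum signal condition. Zhang and Zhang (2012) and Feng and Zhang (2019) compared the curvature of the loss with the concavity of the penalty at a given point, and our penalty bound is an elementary version of that idea. The contribution here is to combine these tools into a direct proof.

Section 2 states the assumptions and results, and Section 3 concludes. Appendix A contains the proofs, which rely on no result from the papers above.

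## 2. PEL Estimator and Asymptotic Results

The observations $y_1,\dots,y_n$ are independent and identically distributed. The true parameter $\theta_0\in\Theta_n\subset\mathbb R^{p_n}$ satisfies $E[m(y_i,\theta_0)]=0$, where $m$ takes values in $\mathbb R^{r_n}$ and $r_n\ge p_n$. Write $m_i(\theta)=m(y_i,\theta)$ and $M_i(\theta)=\partial m_i(\theta)/\partial\theta'$, omitting the argument at $\theta_0$. Put $\Omega=E[m_im_i']$ and $\Gamma=E[M_i]$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

With $\log x=-\infty$ for $x\le0$, define

$$
\hat Q_n(\theta,\lambda)=\frac1n\sum_{i=1}^n\log(1-\lambda'm_i(\theta)),\qquad \hat Q_n(\theta)=\sup_{\lambda}\hat Q_n(\theta,\lambda).
$$

The PEL estimator $\hat\theta_n$ is any minimizer over $\Theta_n$ of $\hat Q_n(\theta)+J_n(\theta)$. Here $J_n(\theta)=\sum_{j=1}^{p_n}p_{\kappa_n}(\theta_j)$, with $\kappa_n\ge0$ and, for a fixed $a>2$,

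$$
p_\kappa(u)=\begin{cases}\kappa|u| & |u|\le\kappa,\\ (2a\kappa|u|-u^2-\kappa^2)/[2(a-1)] & \kappa<|u|\le a\kappa,\\ (a+1)\kappa^2/2 & |u|>a\kappa.\end{cases}
$$

Let $\lambda(\theta)$ maximize $E[\log(1-\lambda'm_i(\theta))]$ over a set with the origin in its interior, and let $Q_n(\theta)$ be the maximum. Order the coordinates so that the nonzero entries of $\theta_0$ are the first $q_n$, where $q_n=p_n$ is allowed. Set $b_n=\min_{j\le q_n}|\theta_{j0}|$, with $b_n=\infty$ if $q_n=0$.

As in the proofs of AS, constants and neighborhoods are uniform in $n$. Thus $c$ and $C$ are positive constants, and $\mathcal N$ is an open ball of fixed radius around $\theta_0$. The assumptions are numbered as in AS.

**Assumption 1.** *(i) $\theta_0$ uniquely minimizes $Q_n$, and $\mathcal N\subset\Theta_n$; (ii) For each $\epsilon>0$, we have $Q_n(\theta)\ge\Delta_{1n}\Delta_2(\epsilon)>0$ for all $\theta\in\Theta_n$ with $\|\theta-\theta_0\|>\epsilon$, where $\liminf_n\Delta_{1n}>0$; (iii) $\sup_{\theta\in\Theta_n}|\hat Q_n(\theta,\lambda(\theta))-Q_n(\theta)|=o_p(\Delta_{1n})$.*

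**Assumption 2.** *(i) $E[\sup_{\theta\in\Theta_n}\|m_i(\theta)\|^4]\le Cr_n^2$; (ii) $r_n^4/n\to0$.*

**Assumption 3.** *(i) $\lambda_{\min}(\Omega)\ge1/C$; (ii) $\lambda_{\max}(\Gamma'\Gamma)\le C$; (iii) $\lambda_{\max}(E[M_iM_i'])\le C$.*

**Assumption 4.** *(i) For every $y$, $m(y,\cdot)$ has two continuous derivatives on $\mathcal N$; (ii) With probability approaching one (w.p.a.1), $\hat Q_n(\cdot)$ is twice differentiable with $\lambda_{\min}(\nabla^2\hat Q_n(\theta))\ge c$ throughout $\mathcal N$.*

**Assumption 5.** *(i) $\kappa_n/b_n\to0$; (ii) $q_n\kappa_n^2\to0$.*

Assumptions 1 and 4 are those of AS. Assumptions 2 and 3 are weaker than theirs, which require a moment of order above four and eigenvalue bounds on a whole neighborhood.

Assumption 5 of AS reads $\sqrt{q_n}\kappa_n/b_n\to0$. It implies part (i). It also implies part (ii) whenever $b_n$ is bounded above, for instance when some nonzero coefficient does not change with $n$. AS use part (ii) in every case. They state it in their Lemma A1 and in the discussion before their Theorem 1, although not in the theorem itself. The example at the end of Appendix A shows that their theorem can fail without it when $b_n\to\infty$.

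**Theorem 1.** *Under Assumptions 1–5, $\|\hat\theta_n-\theta_0\|=O_p(\sqrt{p_n/n})$.*

The proof uses Assumptions 1 and 5 (ii) only to obtain consistency. So even if part (ii) is omitted, the proof gives the rate whenever $\hat\theta_n$ is consistent, that is, whenever the conclusion is true.

We turn to the oracle property. Split $\hat\theta_n$ into its first $q_n$ coordinates $\hat\theta_{1n}$ and the rest $\hat\theta_{2n}$, and let $\theta_{10}$ be the nonzero block of $\theta_0$. Let $\Gamma_1$ consist of the first $q_n$ columns of $\Gamma$. Put $V_n=(\Gamma'\Omega^{-1}\Gamma)^{-1}$ and $V_{1n}=(\Gamma_1'\Omega^{-1}\Gamma_1)^{-1}$. The remaining conditions are again those of AS.

**Assumption 6.** *(i) $\kappa_n\sqrt{n/p_n}\to\infty$; (ii) $r_np_n^{3/2}/\sqrt n\to0$.*

**Assumption 7.** *For all $j,k,l$ and $\theta\in\mathcal N$, $|\partial^2m_l(y,\theta)/\partial\theta_j\partial\theta_k|\le B_{jkl}(y)$, where $E[B_{jkl}^2(y_i)]\le C$.*

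**Assumption 8.** *The eigenvalues of $V_n$ lie in $[1/C,C]$.*

**Theorem 2.** *Let Assumptions 1–8 hold. Let $B_n$ have $q_n$ columns and a fixed number of rows, with $B_nB_n'\to G$. Then:*

1. *$\hat\theta_{2n}=0$ w.p.a.1.*
2. *$\|\hat\theta_{1n}-\theta_{10}\|=O_p(\sqrt{q_n/n})$.*
3. *$\sqrt nB_nV_{1n}^{-1/2}(\hat\theta_{1n}-\theta_{10})\xrightarrow{d}N(0,G)$.*

AS prove this result through a further lemma on the convergence of $\nabla^2\hat Q_n$. We instead apply the gradient identity a second time, at $\hat\theta_n$.

## 3. Conclusions

Once the PEL estimator is consistent, its error is at most a constant times the norm of the EL gradient at the true parameter. That gradient is a $p_n$-dimensional sample mean up to an explicit, negligible remainder, which explains why $r_n$ does not enter the rate. The proof of Theorem 1 uses only that the penalty is nonnegative, vanishes at zero, and equals its maximum, of order $\kappa_n^2$, beyond a fixed multiple of $\kappa_n$. It therefore also covers the minimax concave penalty of Zhang (2010).

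Like AS, we take the local curvature in Assumption 4 (ii) as given. It has to be verified separately in each model.

## Appendix A

We drop the subscript $n$ from $p$, $q$, $r$, $b$ and $\kappa$, write $\mathbb E_n$ for the average over $i=1,\dots,n$, and let $C$ change from line to line. Define

$$
A=\Gamma'\Omega^{-1},\qquad U_i(\theta)=M_i(\theta)'-A\,m_i(\theta)m_i(\theta)'.
$$

By Assumption 3, $A$ has bounded operator norm and $E\|M_i\|^2\le Cr$. With Assumption 2 (i), this gives $E\|U_i(\theta_0)\|^2\le Cr^2$. Each of $m_i$, $m_im_i'-\Omega$ and $U_i(\theta_0)$ has mean zero. By Chebyshev's inequality, their averages have norms $O_p(\sqrt{r/n})$, $O_p(r/\sqrt n)$ and $O_p(r/\sqrt n)$. Since $r^4/n\to0$, the following bounds hold at $\theta=\theta_0$:

$$
\begin{aligned}
\|\mathbb E_nm_i(\theta)\|&=O_p(\sqrt{r/n}), &\qquad \|\mathbb E_n[m_i(\theta)m_i(\theta)']-\Omega\|&=o_p(1),\\
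\|\mathbb E_nU_i(\theta)\|&=o_p(r^{-1/2}), & \mathbb E_n\big[\|m_i(\theta)\|^4+\|U_i(\theta)\|^2\big]&=O_p(r^2).
\end{aligned}\tag{A1}
$$

The first lemma concerns the penalty and the second concerns the gradient.

**Lemma A1.** *If $b\ge2a\kappa$, then for every $\theta$,*

$$
J_n(\theta_0)-J_n(\theta)\le2(a+1)(\kappa/b)^2\|\theta-\theta_0\|^2.
$$

**Proof of Lemma A1.** The difference $p_\kappa(\theta_{j0})-p_\kappa(\theta_j)$ never exceeds $(a+1)\kappa^2/2$. It is positive only if $j\le q$ and $|\theta_j|<a\kappa\le b/2$, and in that case $1\le4(\theta_j-\theta_{j0})^2/b^2$. Multiply the two bounds and sum over $j$. □

**Lemma A2.** *Let Assumptions 2–4 hold. If a possibly random point $\theta$ lies in $\mathcal N$ w.p.a.1 and satisfies (A1), then*

$$
\hat Q_n(\theta)=O_p(r/n)\qquad\text{and}\qquad\|\nabla\hat Q_n(\theta)-A\,\mathbb E_nm_i(\theta)\|=o_p(n^{-1/2}).
$$

**Proof of Lemma A2.** Write $g_i=m_i(\theta)$, $\bar g=\mathbb E_ng_i$ and $Z=\max_i\|g_i\|$. The statements below hold w.p.a.1.

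We first locate the multiplier. By (A1) and Assumption 3 (i), $\lambda_{\min}(\mathbb E_n[g_ig_i'])\ge4\sigma$ for a constant $\sigma>0$. Because $\log(1-x)\le-x-x^2/4$ for $|x|\le1/2$,

$$
\hat Q_n(\theta,\lambda)\le\|\lambda\|\,(\|\bar g\|-\sigma\|\lambda\|)\qquad\text{for }\|\lambda\|\le1/(2Z).\tag{A2}
$$

Since $Z^4\le n\mathbb E_n\|g_i\|^4=O_p(nr^2)$, we have $Z\|\bar g\|=O_p(rn^{-1/4})=o_p(1)$. Hence the concave function $\hat Q_n(\theta,\cdot)$, which is zero at the origin, is negative on the boundary of this ball. It therefore has a global maximizer $\hat\lambda$ inside the ball. The maximum is nonnegative, so (A2) gives

$$
\|\hat\lambda\|\le\|\bar g\|/\sigma=O_p(\sqrt{r/n}),\qquad 0\le\hat Q_n(\theta)\le\|\hat\lambda\|\|\bar g\|=O_p(r/n).
$$

Now put $w_i=(1-\hat\lambda'g_i)^{-1}$, so that $0<w_i\le2$ and $w_i-1=w_ig_i'\hat\lambda$. The first-order condition $\mathbb E_n[w_ig_i]=0$ can then be written as

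$$
\bar g=-\mathbb E_n[w_ig_ig_i']\hat\lambda.\tag{A3}
$$

The function $t\mapsto\hat Q_n(t)-\hat Q_n(t,\hat\lambda)$ is nonnegative, vanishes at $\theta$, and is differentiable there by Assumption 4. Its gradient at $\theta$ is thus zero, which means that $\nabla\hat Q_n(\theta)=-\mathbb E_n[w_iM_i(\theta)']\hat\lambda$. Subtracting $A$ times (A3) gives the exact identity

$$
\nabla\hat Q_n(\theta)-A\bar g=-\mathbb E_n[w_iU_i(\theta)]\,\hat\lambda.\tag{A4}
$$

By (A3) again, $\mathbb E_n(w_i-1)^2\le2\mathbb E_n[w_i(g_i'\hat\lambda)^2]=-2\hat\lambda'\bar g=O_p(r/n)$. The Cauchy–Schwarz inequality and (A1) yield

$$
\|\mathbb E_n[w_iU_i(\theta)]\|\le\|\mathbb E_nU_i(\theta)\|+\sqrt{\mathbb E_n(w_i-1)^2}\sqrt{\mathbb E_n\|U_i(\theta)\|^2}=o_p(r^{-1/2})+O_p(\sqrt{r^3/n}).
$$

This is $o_p(r^{-1/2})$ because $r^4/n\to0$. Multiplying by $\|\hat\lambda\|=O_p(\sqrt{r/n})$ completes the proof. □

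**Proof of Theorem 1.** Apply Lemma A2 at $\theta_0$. Since $E\|A\,\mathbb E_nm_i\|^2=\operatorname{tr}(\Gamma'\Omega^{-1}\Gamma)/n\le Cp/n$, we obtain

$$
\hat Q_n(\theta_0)=o_p(1),\qquad\|\nabla\hat Q_n(\theta_0)\|=O_p(\sqrt{p/n}).
$$

By the definition of $\hat\theta_n$ and Assumption 5 (ii),

$$
\hat Q_n(\hat\theta_n,\lambda(\hat\theta_n))\le\hat Q_n(\hat\theta_n)\le\hat Q_n(\theta_0)+(a+1)q\kappa^2/2=o_p(1).
$$

Assumption 1 (iii) then gives $Q_n(\hat\theta_n)=o_p(\Delta_{1n})$, so $\hat\theta_n\in\mathcal N$ w.p.a.1 by Assumption 1 (ii).

Let $v=\hat\theta_n-\theta_0$. W.p.a.1,

$$
\nabla\hat Q_n(\theta_0)'v+\frac c2\|v\|^2\le\hat Q_n(\hat\theta_n)-\hat Q_n(\theta_0)\le J_n(\theta_0)-J_n(\hat\theta_n)\le\frac c4\|v\|^2.
$$

The first inequality is Taylor's theorem with Assumption 4 (ii). The second is the definition of $\hat\theta_n$. The third is Lemma A1 with $\kappa/b\to0$. Therefore $\|v\|\le(4/c)\|\nabla\hat Q_n(\theta_0)\|=O_p(\sqrt{p/n})$. □

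**Proof of Theorem 2.** We begin by checking (A1) at $\hat\theta_n$. Put

$$
v=\hat\theta_n-\theta_0,\qquad g_i=m_i(\hat\theta_n),\qquad D_i=\|v\|\Big(\sum_{j,k,l}B_{jkl}^2(y_i)\Big)^{1/2},
$$

and write $\|X_i\|_n=(\mathbb E_n\|X_i\|^2)^{1/2}$. By Assumption 7, w.p.a.1,

$$
\|M_i(\hat\theta_n)-M_i\|\le D_i,\qquad\|g_i-m_i-M_iv\|\le D_i\|v\|.
$$

Theorem 1 and Assumption 6 (ii) give $\|D_i\|_n=O_p(\sqrt{rp^3/n})=o_p(r^{-1/2})$. Also, $\|M_i\|_n=O_p(\sqrt r)$ and $\|\mathbb E_nM_i-\Gamma\|=O_p(\sqrt{r/n})=o_p(r^{-1/2})$. Using $p\le r$, we find

$$
\begin{aligned}
\|\mathbb E_ng_i-\mathbb E_nm_i-\Gamma v\|&\le(\|\mathbb E_nM_i-\Gamma\|+\|D_i\|_n)\|v\|=o_p(n^{-1/2}),\\
\|g_i-m_i\|_n&\le(\|M_i\|_n+\|D_i\|_n)\|v\|=O_p(r/\sqrt n),\\
\mathbb E_n\|g_ig_i'-m_im_i'\|&\le\|g_i-m_i\|_n(\|g_i\|_n+\|m_i\|_n)=O_p(\sqrt{r^3/n})=o_p(r^{-1/2}).
\end{aligned}\tag{A5}
$$

These estimates carry the first three bounds in (A1) from $\theta_0$ to $\hat\theta_n$. The fourth follows from Assumption 2 (i) and $\|U_i(\hat\theta_n)\|\le\|M_i\|+D_i+C\|g_i\|^2$. Since $A\Gamma=V_n^{-1}$, Lemma A2 and the first line of (A5) give

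$$
\|\nabla\hat Q_n(\hat\theta_n)-A\,\mathbb E_nm_i-V_n^{-1}v\|=o_p(n^{-1/2}).\tag{A6}
$$

In particular, $\|\nabla\hat Q_n(\hat\theta_n)\|$ and $\|v\|$ are both $O_p(\sqrt{p/n})$. By Assumption 6 (i), both are smaller than $\kappa$ w.p.a.1. If a coordinate $j>q$ of $\hat\theta_n$ were nonzero, it would lie where the penalty has slope $\pm\kappa$. Its first-order condition would then force $|\partial\hat Q_n(\hat\theta_n)/\partial\theta_j|=\kappa$, a contradiction. This proves part 1.

The first $q$ coordinates of $\hat\theta_n$ exceed $b-\kappa>a\kappa$ in absolute value w.p.a.1. The penalty is flat there, so the first $q$ entries of $\nabla\hat Q_n(\hat\theta_n)$ vanish. The matrix $V_{1n}^{-1}$ is the leading block of $V_n^{-1}$, so its eigenvalues lie in $[1/C,C]$. Part 1 and the first $q$ rows of (A6) now give

$$
\hat\theta_{1n}-\theta_{10}=-V_{1n}\Gamma_1'\Omega^{-1}\mathbb E_nm_i+R_n,\qquad\|R_n\|=o_p(n^{-1/2}).
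$$

The leading term has mean zero and covariance $V_{1n}/n$, which proves part 2.

The statistic in part 3 equals $n^{-1/2}\sum_iz_i+o_p(1)$, where $z_i=-B_nV_{1n}^{1/2}\Gamma_1'\Omega^{-1}m_i$. These vectors are independent, with mean zero and covariance $B_nB_n'\to G$, and $E\|z_i\|^4/n\le Cr^2/n\to0$. Lyapunov's central limit theorem and the Cramér–Wold device prove part 3. □

**Example (the role of Assumption 5 (ii)).** Take $p=q=r=1$, $\Theta_n=[0,2n]$, $\theta_0=n$ and $\kappa=\sqrt n$. Then $\sqrt q\kappa/b\to0$, but $q\kappa^2\to\infty$. Let $y_i=(e_i,n)$, where $e_i=\pm1$ with equal probability, and let

$$
m_i(\theta)=e_i-t,\qquad t=\tfrac12\tanh(\theta-n).
$$

Write $f$ for the sample frequency of $e_i=1$. When $0<f<1$, direct maximization gives $\lambda(\theta)=t/(1-t^2)$ and

$$
\begin{aligned}
Q_n(\theta)&=-\tfrac12\log(1-t^2),\\
\hat Q_n(\theta,\lambda(\theta))&=-f\log(1+t)-(1-f)\log(1-t),\\
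\hat Q_n(\theta)&=f\log\frac{2f}{1+t}+(1-f)\log\frac{2(1-f)}{1-t}.
\end{aligned}
$$

Since $|t|\le1/2$ and $f\to1/2$ in probability, Assumption 1 holds with $\Delta_{1n}=1$. Assumptions 2 and 3 hold, also in the form used by AS, because $m_i(\theta)$ and $M_i(\theta)$ are bounded and $E[m_i(\theta)^2]\ge1$. The second derivative of $\hat Q_n$ is a continuous function of $(f,\theta-n)$ that equals $1/4$ at $(1/2,0)$, so Assumption 4 holds.

However, $0\le\hat Q_n\le\log4$, while the penalty is zero at $\theta=0$ and at least $\sqrt n$ for $\theta\ge1$. Thus $\hat\theta_n<1$ w.p.a.1, and the estimator is inconsistent.
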